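\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cut}{cut}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sampling diverse sets via local swaps: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\emph{Max-sum diversification} asks for a basis $B$ of a matroid whose sum $f(B)$ of pairwise distances is largest. For distances of negative type it has a PTAS. We consider the sampling and counting version of this problem: draw $B$ with probability proportional to $\mu(B)e^{\beta f(B)}$, and estimate the normalizing constant. Here $\mu$ is any log-concave weighting of the $k$-sets, such as an arbitrary matroid with scores on its elements.

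We determine the exact threshold in $\beta$ for every continuous rotation-invariant distance between unit vectors that is of negative type in all dimensions. Up to the threshold, randomized local search has spectral gap $\Omega(1/k)$. Beyond it, no polynomial-time algorithm handles all log-concave weightings unless $\NP=\RP$. For the Euclidean distance the threshold is $\beta=1/\sqrt2$. For arbitrary negative type distances of diameter one, it is $k^{-1/2+o(1)}$. For the Jaccard distance and the $\ell_p$ distances with $1<p\le2$, we reach $\beta=1/\mathrm{polylog}\,k$.

The algorithmic results come from one eigenvalue criterion, which holds under every matroid constraint. The hardness proof converts a violation of this criterion into an instance of maximum cut.
\end{abstract}

\section{Introduction}

A search engine or a news portal should present results that are both relevant and diverse. If it always presents the same optimal selection, however, then many documents that are almost as good are never seen. Fair exposure, exploration and privacy~\cite{MT} all call for a \emph{random} diverse selection with a known distribution.

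Let $X$ be a set of $n$ points with a distance $d$, that is, a symmetric nonnegative function with $d(a,a)=0$. Let $\Delta$ be the largest distance. The \emph{dispersion} of $S\subseteq X$ is
\[
 f(S)=\sum_{\{a,b\}\subseteq S}d(a,b).
\]
The problem of this paper is to sample from the \emph{Gibbs distribution}
\begin{equation}\label{eq:gibbs}
 \nu(B)=\frac1Z\,\mu(B)\,e^{\beta f(B)},\qquad B\subseteq X,\quad |B|=k,
\end{equation}
and to approximate $Z$. The weighting $\mu$ describes feasibility and relevance. In the main example, $\mu(B)=\prod_{a\in B}w_a$ if $B$ is a basis of a given matroid and $\mu(B)=0$ otherwise, where the $w_a>0$ are scores. We allow every \emph{log-concave} weighting, as defined in Section~\ref{sec:prelim}. This is the standard class for which the case $\beta=0$ is known to be tractable~\cite{ALOV}.

The parameter $\beta\ge0$ trades randomness for diversity. If $\mu$ is uniform on the bases of a matroid and $\OPT$ is the largest dispersion of a basis, then
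\begin{equation}\label{eq:opt}
 \E_\nu f\ge\OPT-\frac{k\ln n}{\beta},
\end{equation}
because $\beta\,\E_\nu f$ plus the entropy of $\nu$ equals $\ln Z\ge\beta\OPT$. Since $\OPT\le k^2\Delta$, this guarantee is useful only if $\beta\Delta$ is much larger than $1/k$.

\bigskip\noindent
We next review earlier work. The optimization problem has a $1/2$-approximation for metrics under a matroid constraint~\cite{AMT,BLY}. Cevallos, Eisenbrand and Zenklusen~\cite{CEZ} observed that for distances of negative type the objective is concave once the cardinality is fixed. They obtained the ratio $1-O(\log k/k)$, and later $1-O(1/k)$ by local search~\cite{CEZ2}.

For sampling, Anari, Liu, Oveis Gharan and Vinzant~\cite{ALOV} settled the case $\beta=0$. Pair interactions have mostly been studied on product spaces, which correspond to partition matroids with one element chosen per class. The spectral condition of Eldan, Koehler and Zeitouni~\cite{EKZ} bounds both ends of the spectrum and, in the worst case, amounts to $\beta\Delta=O(1/k)$. Koehler, Lee and Risteski~\cite{KLR} allow a concave part at a cost exponential in its trace. Mikulincer and Sohn~\cite{MS} allow a much stronger concave part of rank one. For general matroids we know of no result beyond the range $\beta\Delta=O(1/k)$.

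The closest work is that of Guo, Spielman and Zhang~\cite{GSZ}. They give a mixing criterion for Ising models that involves only a largest eigenvalue, and they prove rapid mixing for antiferromagnetic spin systems on complete graphs whose interaction matrix has a positive diagonal. Our Theorem~\ref{thm:gap} was prompted by these results and is a counterpart for arbitrary matroids. Related eigenvalue conditions on an exponentiated interaction appear in~\cite{KKO,CCCYZ,LOS}.

\subsubsection*{Contributions of this paper}

Concavity makes the optimization problem easy. Does it also make the distribution~\eqref{eq:gibbs} tractable, and up to which $\beta$?

We answer this completely for distances that depend only on the angle between two vectors. A \emph{profile} is a function $\varphi(t)=\sum_{j\ge1}a_j(1-t^j)$ on $[-1,1]$ with summable coefficients $a_j\ge0$. It defines the distance $d(a,b)=\varphi(\ip{x_a}{x_b})$ between unit vectors. By Schoenberg's theorem~\cite{Sch}, these are exactly the continuous rotation-invariant distances that are of negative type in every dimension. They include the Euclidean distance, its square, and the angle.

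Our algorithm is the \emph{swap walk}, a randomized form of local search. From the current set $B$ it removes a uniformly random element $a$, and then inserts an element $b$ with probability proportional to $\nu(B-a+b)$. The main result is a dichotomy.

\begin{theorem}\label{thm:main}
Fix a profile $\varphi$ and $\beta>0$, and write $e^{\beta\varphi(t)}=\sum_{j\ge0}c_jt^j$. Consider~\eqref{eq:gibbs} for unit vectors of arbitrary dimension and arbitrary log-concave weightings.
\begin{enumerate}[(i)]
\item If $c_j\le0$ for all $j\ge1$, then the swap walk has spectral gap at least $e^{-\beta\varphi(0)}/k$. Hence there is a polynomial-time sampler, and an FPRAS for $Z$.
\item Otherwise neither exists, unless $\NP=\RP$.
\end{enumerate}
For the Euclidean distance, case (i) holds if and only if $\beta\le1/\sqrt2$.
\end{theorem}

Thus, for Euclidean distances between unit vectors, one can sample under every matroid constraint at a constant $\beta$. If $\OPT=\Omega(k^2)$, then by~\eqref{eq:opt} the samples are $(1-O(\log n/k))$-approximate solutions in expectation. Our second result covers all distances of negative type.

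\begin{theorem}\label{thm:general}
Let $L=\lceil\log_2(2k)\rceil$. For every log-concave weighting, the swap walk has spectral gap at least $1/(12k)$ in each of the following cases.
\begin{enumerate}[(i)]
\item $d$ is of negative type and $\beta\Delta\le1/\sqrt{2k}$.
\item $d$ is the Jaccard distance between nonempty sets and $\beta\le1/L$.
\item $d$ is an $\ell_p$ distance with $1<p\le2$ and $\beta\Delta\le(1-1/p)L^{-2/p}$.
\end{enumerate}
The exponent in (i) is optimal. Unless $\NP=\RP$, for no $\varepsilon>0$ is there a polynomial-time sampler or an FPRAS for all log-concave weightings and all negative type distances with $\beta\Delta\le k^{-1/2+\varepsilon}$.
\end{theorem}

The proofs take three steps.
\begin{enumerate}[a)]
\item We show that a log-concave weighting can be multiplied by a second weight without losing rapid mixing, if a certain $k\times k$ matrix has largest eigenvalue bounded away from one from below (Section~\ref{sec:gap}). This matrix does not depend on $\mu$. The argument combines a discrete Bochner inequality, in the tradition of~\cite{BCDP}, with the $L^2$ duality argument of H\"ormander and Brascamp--Lieb. The Bochner inequality is applied to an auxiliary chain that reinserts elements according to $\mu$ alone.
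\item For~\eqref{eq:gibbs}, the criterion asks that the matrix $(e^{\beta d(a,b)})$ be close to a matrix with one positive eigenvalue. We verify this in Section~\ref{sec:dist}.
\item If this matrix has a second positive eigenvalue, then averaging over random choices creates an effective \emph{convex} objective, although $f$ is concave. Section~\ref{sec:hard} builds a log-concave weighting that exposes this convexity.
\end{enumerate}

The weightings in step c) are supported on partition matroids, but they are not products of scores. For plain matroids we prove a weaker bound: the Euclidean problem is hard for $\beta>\sqrt2$ (Theorem~\ref{thm:plain}). For matroids with scores, the exact Euclidean constant and the optimality of the exponent $1/2$ therefore remain open.

\section{Preliminaries}\label{sec:prelim}

We assume $k\ge2$. A \emph{sampler} outputs a set whose distribution is within total variation distance $\delta$ of $\nu$. An \emph{FPRAS} approximates $Z$ within a factor $1\pm\delta$ with probability at least $3/4$. Both must run in time polynomial in the input size and $1/\delta$. The weighting is given by one set in its support and a polynomial-time evaluation procedure. Fixed data such as $\varphi$ and $\beta$ are assumed to be efficiently computable. We suppress the rounding of vectors and scores to polynomially many bits, which changes all weights by a negligible factor.

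\subsubsection*{Distances and signatures}

A distance $d$ is of \emph{negative type} if $\sum_{a,b}d(a,b)y_ay_b\le0$ whenever $\sum_ay_a=0$. For $1\le p\le2$, the distance $\|x_a-x_b\|_p^p$ is of negative type. If $d$ is of negative type, then so is $d/(d+t)$ for every $t>0$. Both facts can be found in~\cite{DL}. We also use that entrywise products of positive semidefinite matrices are positive semidefinite.

Call a symmetric matrix \emph{hyperbolic} if it has at most one positive eigenvalue. This holds if its quadratic form is nonpositive on some hyperplane. If $H$ is hyperbolic and $z^THz>0$, then the reverse Cauchy--Schwarz inequality states that
\begin{equation}\label{eq:rcs}
 y^THy\le\frac{(z^THy)^2}{z^THz}\qquad\text{for all }y.
\end{equation}

\subsubsection*{Matroids and log-concave weightings}

A nonnegative function $\mu$ on the $k$-subsets of $X$, extended by zero to all other sets, is a \emph{log-concave weighting} if it has the following properties.
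\begin{itemize}
\item[(W1)] Its support is the set of bases of a matroid.
\item[(W2)] For every $(k-2)$-set $C$, the matrix $(\mu(C+a+b))_{a,b\notin C}$ is hyperbolic.
\end{itemize}
Equivalently, the generating polynomial of $\mu$ is Lorentzian, or strongly log-concave~\cite{BH,ALOV}. The indicator function of the bases of any matroid is log-concave, and so is every determinantal point process of fixed size. Log-concavity is preserved by multiplying with $\prod_{a\in B}w_a$ for positive $w_a$, by conditioning on the presence or absence of an element, and by taking products over disjoint ground sets~\cite{BH}. We call the sets in the support of $\mu$ \emph{bases}.

\subsubsection*{The swap walk}

Let $h$ be a function on the bases, and let $A$ be a $(k-1)$-subset of a basis. We write $h_\mu(A)$ and $h_\nu(A)$ for the averages of $h$ over the bases containing $A$, weighted by $\mu$ and by $\nu$ respectively. The swap walk is reversible and has nonnegative eigenvalues. Its spectral gap is at least $\gamma/k$ if and only if
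\begin{equation}\label{eq:poincare}
 \gamma\Var_\nu(h)\le\E_\nu\sum_{a\in B}\bigl(h(B)-h_\nu(B-a)\bigr)^2\qquad\text{for all }h.
\end{equation}
In that case, $\frac k\gamma\ln\frac1{\delta\,\nu(B_0)}$ steps from any basis $B_0$ give total variation distance at most $\delta$. All classes of instances considered here are closed under conditioning. Therefore a sampler exists if and only if an FPRAS exists~\cite{JVV}, and it suffices to prove each claim for one of the two.

\section{An eigenvalue criterion for rapid mixing}\label{sec:gap}

One cannot apply~\cite{ALOV} to $\nu$ directly, since $\nu$ is usually not log-concave. For example, if one element is chosen from each of two classes, then (W2) forces the two choices to be independent. We will use (W2) for $\mu$ only, in the following form.

\begin{lemma}\label{lem:link}
Let $\mu$ be log-concave, let $u$ be a function on the bases, and let $C$ be a $(k-2)$-subset of a basis. Then
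\[
 \sum_{a,b}\mu(C+a+b)\bigl(u(C+a+b)-u_\mu(C+a)\bigr)\bigl(u(C+a+b)-u_\mu(C+b)\bigr)\ge0,
\]
where the sum is over the ordered pairs for which $C+a+b$ is a basis.
\end{lemma}

\begin{proof}
Write $H_{ab}=\mu(C+a+b)$, $U_{ab}=u(C+a+b)$ and $g_a=u_\mu(C+a)$, and set undefined values to zero. After subtracting a constant from $u$, we may assume $\mathbf 1^THg=0$. Then $g^THg\le0$ by~\eqref{eq:rcs}. The definition of $g$ gives $\sum_bH_{ab}(U_{ab}-g_a)=0$ for every $a$. Expanding the square below and using this identity yields
\[
 \sum_{a,b}H_{ab}(U_{ab}-g_a)(U_{ab}-g_b)=\sum_{a,b}H_{ab}(U_{ab}-g_a-g_b)^2-g^THg\ge0.\qedhere
\]
\end{proof}

The next theorem allows an arbitrary second weight $\rho$. It need not come from pairwise distances.

\begin{theorem}\label{thm:gap}
Let $\mu$ be log-concave, let $\rho$ be a positive function on the subsets of $X$, and let $\nu$ be proportional to $\mu\rho$. For distinct elements $a,b$ of a basis $B$, put
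\[
 K^B_{ab}=\frac{\rho(B)\,\rho(B-a-b)}{\rho(B-a)\,\rho(B-b)}.
\]
Suppose that $\gamma>0$ and that, for every basis $B$ and every $y\in\R^B$,
\begin{equation}\label{eq:crit}
 \sum_{a\ne b}K^B_{ab}\,y_ay_b\le\Bigl(\sum_ay_a\Bigr)^2-\gamma\sum_ay_a^2 .
\end{equation}
Then the swap walk for $\nu$ has spectral gap at least $\gamma/k$.
\end{theorem}

Condition~\eqref{eq:crit} says that the matrix with zero diagonal and off-diagonal entries $K^B_{ab}-1$ has largest eigenvalue at most $1-\gamma$. Its negative eigenvalues may be arbitrarily large.

\begin{proof}
Scale $\mu$ so that $\nu=\mu\rho$. For a function $u$ on the bases and $a\in B$, define
\[
 F_a(B)=\frac{\rho(B-a)}{\rho(B)}\bigl(u(B)-u_\mu(B-a)\bigr),\qquad (\mathcal Lu)(B)=\sum_{a\in B}F_a(B).
\]
For every $(k-1)$-subset $A$ of a basis,
\begin{equation}\label{eq:balance}
 \sum_a\nu(A+a)F_a(A+a)=\rho(A)\sum_a\mu(A+a)\bigl(u(A+a)-u_\mu(A)\bigr)=0 .
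\end{equation}
Consequently, for every $h$,
\[
 \E_\nu[h\,\mathcal Lu]=\sum_A\rho(A)\sum_a\mu(A+a)\bigl(h(A+a)-h_\mu(A)\bigr)\bigl(u(A+a)-u_\mu(A)\bigr).
\]
So $\mathcal L$ is self-adjoint with respect to $\nu$. Taking $h=u$ shows that its kernel consists of the constant functions, because the bases of a matroid are connected by swaps. Hence its range consists of all functions with mean zero.

Fix $h$ and choose $u$ with $\mathcal Lu=h-\E_\nu h$. By the definition of $K^B_{ab}$,
\[
 \nu(B)K^B_{ab}F_a(B)F_b(B)=\rho(B-a-b)\,\mu(B)\bigl(u(B)-u_\mu(B-a)\bigr)\bigl(u(B)-u_\mu(B-b)\bigr).
\]
Sum this over $B$ and $a\ne b$, and group the terms by $C=B-a-b$. Each group is $\rho(C)$ times the sum in Lemma~\ref{lem:link}, so the total is nonnegative. Applying~\eqref{eq:crit} with $y_a=F_a(B)$ and taking expectations now gives
\begin{equation}\label{eq:energy}
 \gamma\,\E_\nu\sum_{a\in B}F_a(B)^2\le\E_\nu(\mathcal Lu)^2=\Var_\nu(h).
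\end{equation}
On the other hand, \eqref{eq:balance} implies
\[
 \Var_\nu(h)=\E_\nu[h\,\mathcal Lu]=\E_\nu\sum_{a\in B}\bigl(h(B)-h_\nu(B-a)\bigr)F_a(B).
\]
By Cauchy--Schwarz and~\eqref{eq:energy},
\[
 \Var_\nu(h)^2\le\frac{\Var_\nu(h)}\gamma\;\E_\nu\sum_{a\in B}\bigl(h(B)-h_\nu(B-a)\bigr)^2 ,
\]
which proves~\eqref{eq:poincare}.
\end{proof}

\begin{remark}\label{rem:scale}
If $\rho(S)=\prod_{\{a,b\}\subseteq S}K_{ab}$, then $K^B_{ab}=K_{ab}$ for every $B$. For the distribution~\eqref{eq:gibbs} we may take $K_{ab}=e^{\beta d(a,b)}/(w_aw_b)$ with any positive numbers $w_a$. The remaining factor $\prod_{a\in B}w_a^{k-1}$ is absorbed by $\mu$.
\end{remark}

\section{Sampling with distances of negative type}\label{sec:dist}

This section proves the algorithmic parts of Theorems~\ref{thm:main} and~\ref{thm:general}.

\subsection*{Distances between unit vectors}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
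The series of $\varphi$ converges absolutely on $[-1,1]$, and hence so does that of $e^{\beta\varphi}$. Put
\[
 K_{ab}=\frac{e^{\beta d(a,b)}}{c_0}=1+\sum_{j\ge1}\frac{c_j}{c_0}\ip{x_a}{x_b}^j .
\]
Each matrix $(\ip{x_a}{x_b}^j)$ is positive semidefinite, so $y^TKy\le(\sum_ay_a)^2$. The diagonal entries of $K$ equal $1/c_0$. Thus~\eqref{eq:crit} holds with $\gamma=1/c_0=e^{-\beta\varphi(0)}$.
\end{proof}

The statement on the Euclidean distance is the case $\alpha=1/2$ of the following computation.

\begin{lemma}\label{lem:power}
Let $0<\alpha<1$, and let $\varphi(t)=(2-2t)^\alpha$ be the profile of $\|x_a-x_b\|_2^{2\alpha}$. Then $c_j\le0$ for all $j\ge1$ if and only if $\beta\le2^{-\alpha}(1-\alpha)/\alpha$.
\end{lemma}

\begin{proof}
Let $b=2^\alpha\beta$ and $b_0=(1-\alpha)/\alpha$. The series $w=1-(1-t)^\alpha=\alpha t+\cdots$ has nonnegative coefficients. Since $(1-t)^{\alpha-1}=(1-w)^{-b_0}$, we have
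\[
 \frac{d}{dt}\,e^{b(1-t)^\alpha}=-\alpha be^b\exp\Bigl((b_0-b)w+b_0\sum_{j\ge2}\frac{w^j}j\Bigr).
\]
If $b\le b_0$, the exponential on the right has nonnegative coefficients. If $b>b_0$, its linear coefficient is negative, and so $c_2>0$.
\end{proof}

\begin{remark}
The profiles $\arccos t$ and $2-2t$ of the angle and of the squared Euclidean distance have no quadratic term. For them, $c_2>0$ at every $\beta>0$. So these two distances are hard at every fixed $\beta$, although the PTAS of~\cite{CEZ} treats them in the same way as the Euclidean distance.
\end{remark}

\subsection*{General distances}

Condition~\eqref{eq:crit} involves only $k$ points at a time, so it tolerates entrywise errors of order $1/k$.

\begin{lemma}\label{lem:approx}
Suppose that $\beta\Delta\le1/2$ and that some hyperbolic matrix $N$ satisfies $|N_{ab}-e^{\beta d(a,b)}|\le1/(2k)$ for all $a,b\in X$. Then the swap walk has spectral gap at least $1/(12k)$.
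\end{lemma}

\begin{proof}
Fix $o\in X$ and put $w_a=N_{oa}/\sqrt{N_{oo}}$. All entries of $N$ lie in $[\frac34,\frac54\sqrt e]$, so $w_a>0$ and $w_a^2\le25e/12<6$. For a vector $z$ supported on a $k$-set, inequality~\eqref{eq:rcs} gives
\[
 \sum_{a\ne b}e^{\beta d(a,b)}z_az_b\le z^TNz+\tfrac12\|z\|_2^2-\|z\|_2^2\le\Bigl(\sum_aw_az_a\Bigr)^2-\tfrac12\|z\|_2^2 .
\]
Substituting $z_a=y_a/w_a$ yields~\eqref{eq:crit} with $\gamma=1/12$ for the matrix of Remark~\ref{rem:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)--(iii)]
We have $L\ge2$ and $2^{-L}\le1/(2k)$, and $\beta\Delta\le1/2$ holds in all three cases. It remains to find $N$.

\medskip\noindent
(i) Take $N_{ab}=1+\beta d(a,b)$. Its quadratic form is nonpositive on the hyperplane $\sum_ay_a=0$. The error is at most $(\beta\Delta)^2\le1/(2k)$.

\medskip\noindent
(ii) Let $\kappa_{ab}=|a\cap b|/(|a|+|b|)\in[0,\frac12]$. This matrix is positive semidefinite, since $(|a\cap b|)$ is a Gram matrix and $1/(|a|+|b|)=\int_0^\infty e^{-s|a|}e^{-s|b|}\,ds$. The Jaccard distance is $1-\kappa_{ab}/(1-\kappa_{ab})$. Expand
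\[
 \exp\Bigl(-\frac{\beta z}{1-z}\Bigr)=1-\sum_{j\ge1}b_jz^j,\qquad b_j=\sum_{m=1}^j(-1)^{m-1}\binom{j-1}{m-1}\frac{\beta^m}{m!}.
\]
Consecutive terms of the alternating sum have ratio $(j-m)\beta/(m(m+1))$ in absolute value. This is at most one for $j\le2L$, so $b_j\ge0$ for these $j$. Therefore
\[
 N_{ab}=e^\beta\Bigl(1-\sum_{j=1}^{2L}b_j\kappa_{ab}^j\Bigr)
\]
is hyperbolic. On the unit disk, $z/(1-z)$ has real part at least $-1/2$, and Cauchy's estimate gives $|b_j|\le e^{\beta/2}$ for all $j$. The error is thus at most $e^{3\beta/2}4^{-L}\le2^{-L}$.

\medskip\noindent
(iii) Scale so that $\Delta=1$, and let $\alpha=1/p\in[\frac12,1)$. We approximate $e^{\beta z^\alpha}-1$ on $[0,1]$ by a function that preserves negative type. For $z\in\mathbb C\setminus(-\infty,0]$, define
\[
 \zeta=\frac{\sqrt z}{1+\sqrt z},\qquad w(z)=z^\alpha(1-\zeta^L)^2,\qquad \psi(z)=\beta z^\alpha\,G(\beta w(z)),
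\]
where $G(x)=\int_0^1e^{sx}\,ds$. Since $\sqrt z$ has positive real part, $|\zeta|\le1$ and $|1-\zeta|\le|z|^{-1/2}$. It follows that
\[
 |w(z)|\le|z|^\alpha\min\{4,L^2/|z|\}\le2L^{2\alpha},\qquad |\beta w(z)|\le2(1-\alpha)\le1 .
\]
Hence $G(\beta w(z))$ is nonzero and its argument is at most $2(1-\alpha)$ in absolute value.

The function $\alpha\arg z+\arg G(\beta w(z))$ is bounded and harmonic in the upper half-plane. Its boundary values are zero on the positive real axis and lie in $[0,\pi]$ on the negative real axis. By the maximum principle, all its values lie in $[0,\pi]$. So $\psi$ has nonnegative imaginary part in the upper half-plane. It is also nonnegative on $(0,\infty)$, with $\psi(0+)=0$. Every such analytic function has the form
\[
 \psi(z)=cz+\int_0^\infty\frac z{z+t}\,dm(t)
\]
with $c\ge0$ and a nonnegative measure $m$~\cite[Theorem~6.2]{SSV}. As $d^p$ is of negative type, so is $\psi(d^p)$. Thus $N_{ab}=1+\psi(d(a,b)^p)$ is hyperbolic.

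For $z\in[0,1]$ we have $\zeta\le1/2$, and so $0\le z^\alpha-w(z)\le2^{1-L}$. Moreover $e^{\beta z^\alpha}-1=\beta z^\alpha G(\beta z^\alpha)$, and $0\le G'\le1$ on $[0,1]$. The error is therefore at most $\beta^22^{1-L}\le2^{-L}$.
\end{proof}

\section{Hardness beyond the threshold}\label{sec:hard}

We prove Theorem~\ref{thm:main}(ii) and the last part of Theorem~\ref{thm:general} with one reduction from maximum cut. It uses a weighting under which the number of elements omitted from one half of the ground set can be almost uniformly distributed.

\begin{lemma}\label{lem:prior}
Let $X$ be the disjoint union of $X_+$ and $X_-$. Then $\mu(B)=|X_+\setminus B|!\;|X_-\setminus B|!$ is a log-concave weighting of the $k$-subsets of $X$.
\end{lemma}

\begin{proof}
The support is a uniform matroid. Let $C$ be a $(k-2)$-set, and put $s=|X_+\setminus C|$ and $t=|X_-\setminus C|$. For $y\in\R^{X\setminus C}$, let $\bar y_\pm$ be the mean of $y$ on $X_\pm\setminus C$, or zero if this set is empty. Consider $\sum_{a\ne b}\mu(C+a+b)y_ay_b$. If $s\ge2$, the pairs inside $X_+$ contribute
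\[
 (s-2)!\,t!\Bigl(s^2\bar y_+^2-\sum_{a\in X_+\setminus C}y_a^2\Bigr)\le s!\,t!\,\bar y_+^2
\]
by Cauchy--Schwarz. If $s\le1$, they contribute zero and the same bound holds. Likewise, the pairs inside $X_-$ contribute at most $s!\,t!\,\bar y_-^2$. The mixed pairs contribute $2\,s!\,t!\,\bar y_+\bar y_-$. So the form is at most $s!\,t!\,(\bar y_++\bar y_-)^2$, which proves (W2).
\end{proof}

Let $q(t)=\beta(\varphi(0)-\varphi(t))$. This is a power series with nonnegative coefficients and $q(0)=0$. Let $j$ be the degree of its first nonzero term. For a graph on $\ell$ vertices we use the parameters
\[
 \Lambda=\ell^{\,j+2},\qquad M=\Lambda^C,
\]
where $C\ge j+5$ is a fixed integer. Asymptotic notation refers to $\ell\to\infty$. There are two settings.
\begin{itemize}
\item[(A)] $\varphi$ and $\beta$ are as in Theorem~\ref{thm:main}(ii). We put $r=M^2/\Lambda$.
\item[(B)] $\varphi(t)=2-2t$, so that $j=1$. We put $\beta=2\Lambda/M$ and $r=\Lambda$.
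\end{itemize}

Each vertex will be represented by the following experiment. Let $\omega_+$ and $\omega_-$ be probability distributions with disjoint finite supports $Y_+,Y_-\subset[-\frac12,\frac12]$, and let $\chi$ be the indicator function of $Y_+$. For a small $\sigma>0$, put
\[
 q_\sigma(y,y')=q\bigl(yy'+\sigma\chi(y)\chi(y')\bigr)-q\bigl(\sigma\chi(y)\chi(y')\bigr).
\]
Throw $M$ balls independently and uniformly into $r$ cells. Label $s$ of the balls by independent draws from $\omega_+$, and the others by independent draws from $\omega_-$. Define
\[
 W(s)=\E\exp\Bigl(-\sum q_\sigma(y,y')\Bigr),
\]
where the sum is over the unordered pairs of balls that share a cell, and $y,y'$ are their labels. The next lemma, proved after the reduction, provides the convexity that we need.

\begin{lemma}\label{lem:gadget}
In both settings there are $\omega_\pm$, a constant $c>0$ and an explicit function $\Phi$ on $[0,1]$ with $\Phi''\ge c$, all independent of $\ell$, with the following property. If $\sigma>0$ is defined by $q(\sigma)M^2=c\Lambda$, then
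\[
 \ln W(s)\le\Lambda\,\Phi(s/M)+o(1)
\]
uniformly in $s$, with equality for $s\in\{0,M\}$.
\end{lemma}

\subsection*{The reduction}

Let $(V,E)$ be a graph on $\ell$ vertices. Choose unit vectors $g_v$ such that, for $u\ne v$, the product $\ip{g_u}{g_v}$ is $1/\ell$ if $uv\in E$ and zero otherwise. They exist because this Gram matrix is diagonally dominant.

For every \emph{type} $(v,i,y)\in V\times[r]\times(Y_+\cup Y_-)$, the ground set contains $M^2$ elements. An element $a$ of this type has the vector
\[
 x_a=y\,e_{v,i}+\sqrt\sigma\,\chi(y)\,g_v+\theta_ae_a .
\]
Here the vectors $e_{v,i}$ and $e_a$ are orthonormal and orthogonal to all $g_v$, and $\theta_a$ is chosen so that $\|x_a\|_2=1$.

A basis omits exactly $M$ elements of each vertex. Let $H$ be the set of omitted elements. Let $s_v$ count the omitted elements of $v$ with label in $Y_+$, and put $\xi_v=s_v/M$. Define
\[
 J=\tfrac12\,q(\sigma/\ell)M^2,\qquad \tau_v=J\deg(v)-\Lambda\bigl(\Phi(1)-\Phi(0)-c/2\bigr).
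\]
Since $\sigma\to0$, we have $q(\sigma/\ell)=(1+o(1))\ell^{-j}q(\sigma)$, and thus $J=(1+o(1))\,c\ell^2/2$. The weighting is
\[
 \mu(X\setminus H)=\prod_{v\in V}s_v!\,(M-s_v)!\prod_{a\in H}w_a ,
\]
where an element $a$ of type $(v,i,y)$ with $y\in Y_\pm$ has
\[
 w_a=\frac{\omega_\pm(y)}{rM^2}\,\exp\Bigl(\beta\sum_{b\in X}d(a,b)+\frac{\chi(y)\tau_v}M\Bigr).
\]
As $\prod_{a\in H}w_a$ is proportional to $\prod_{a\notin H}w_a^{-1}$, Lemma~\ref{lem:prior} and the closure properties in Section~\ref{sec:prelim} show that $\mu$ is log-concave. The instance has polynomial size.

We compute the distribution of $\xi$ under $\nu$. The first term in the exponent of $w_a$ cancels the middle term of
\[
 f(X\setminus H)=f(X)-\sum_{a\in H}\sum_{b\in X}d(a,b)+f(H).
\]
Up to an additive constant, $\beta f(H)$ equals
\begin{equation}\label{eq:holes}
 -\sum_{\{a,b\}\subseteq H}q(\ip{x_a}{x_b})=-2J\sum_{uv\in E}\xi_u\xi_v-q(\sigma)\sum_v\binom{s_v}2-\sum q_\sigma(y,y'),
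\end{equation}
where the last sum is over the pairs in $H$ with the same vertex and the same cell. This expression depends only on the types of the omitted elements.

For each vertex, run the ball experiment with $s=s_v$, and replace every ball by a uniformly random element of its type. The factorials in $\mu$, together with the factors $\omega_\pm(y)/(rM^2)$, give exactly the probability that the chosen elements are distinct and form $H$. Given the types, the $M$ elements chosen for one vertex are distinct with probability at least $1-\binom M2/M^2\ge1/2$. Therefore
\[
 \ln\Pr_\nu[\xi]=\mathrm{const}+\sum_v\Bigl(\ln W(s_v)-q(\sigma)\binom{s_v}2+\tau_v\xi_v\Bigr)-2J\sum_{uv\in E}\xi_u\xi_v+O(\ell),
\]
where the constant does not depend on $\xi$.

Now $q(\sigma)\binom{s_v}2=c\Lambda\xi_v^2/2+o(1)$. The function $\Phi(x)-cx^2/2$ is convex, so it lies below its chord over $[0,1]$. By Lemma~\ref{lem:gadget} and the choice of $\tau_v$,
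\[
 \ln\Pr_\nu[\xi]\le\mathrm{const}+J\cut(\xi)+O(\ell),\qquad\cut(\xi)=\sum_{uv\in E}(\xi_u+\xi_v-2\xi_u\xi_v),
\]
with equality for $\xi\in\{0,1\}^V$.

Let $m^*$ be the size of a maximum cut. There are $(M+1)^\ell$ possible vectors $\xi$, so
\[
 \Pr_\nu[\cut(\xi)\le m^*-1]\le(M+1)^\ell e^{-J+O(\ell)}=o(1).
\]
The function $\cut$ is multilinear. We can therefore round a sampled $\xi$ to a $0/1$ vector, one coordinate at a time, without decreasing its value. With high probability the result is a maximum cut. Hence a polynomial-time sampler implies $\NP=\RP$.

In setting (A), this proves Theorem~\ref{thm:main}(ii). In setting (B), the distance is squared Euclidean and so of negative type. Moreover $\beta\Delta\le8\Lambda^{1-C}$ and $k=O(\Lambda^{2C+2})$. For $0<\varepsilon<1/2$ and $C\ge1/\varepsilon$, this gives $\beta\Delta\le k^{-1/2+\varepsilon}$ for large $\ell$, which proves the last part of Theorem~\ref{thm:general}.

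\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
\emph{Setting (A).} Choose $D\ge1$ with $c_D>0$. For a small $\eta>0$, give the point $i\eta$ the mass $2^{1-D}\binom Di$, for $0\le i\le D$. The even indices form $\omega_+$ and the odd indices form $\omega_-$. The moments of $\omega_+-\omega_-$ of order less than $D$ vanish, and the moment of order $D$ is $\pm2^{1-D}D!\,\eta^D$. Let $K(y,y')=e^{-q(yy')}=\sum_i(c_i/c_0)(yy')^i$. Then
\[
 c:=(\omega_+-\omega_-)^TK(\omega_+-\omega_-)=\frac{c_D}{c_0}\bigl(2^{1-D}D!\bigr)^2\eta^{2D}+O(\eta^{2D+2})\quad\text{as }\eta\to0 .
\]
Fix $\eta\le1/(2D)$ so small that $c>0$. With $\omega_x=x\omega_++(1-x)\omega_-$, put
\[
 \Phi(x)=\tfrac12\bigl(\omega_x^TK\omega_x-1\bigr),
\]
so that $\Phi''=c$. We have $\sigma=\Theta((\Lambda/M^2)^{1/j})=o(1/\Lambda)$ and $q_\sigma(y,y')=q(yy')+O(\sigma)$.

For a set $S$ of balls, let $w(S)$ be the expectation over their labels of $\exp(-\sum q_\sigma)$, with the sum over all pairs in $S$. The kernel $q_\sigma$ is positive semidefinite, since it is a series with nonnegative coefficients in the kernels $yy'$ and $\chi(y)\chi(y')$. Its diagonal is at most $q(1)$. Hence $w(S)\le e^{q(1)|S|/2}$.

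All balls land in different cells with probability $p_0=\prod_{i<M}(1-i/r)=e^{-\Lambda/2+o(1)}$. A given partition of the balls into $M-m$ blocks is the partition by cells with probability
\[
 \frac{p_0}{(r-M+1)\cdots(r-M+m)}\in\bigl[p_0r^{-m},\,p_0(r-M)^{-m}\bigr].
\]
Sum over the partitions, and drop the requirement that the blocks of size at least two be disjoint. This gives
\[
 W(s)\le p_0\exp\Bigl(\sum_{|S|\ge2}w(S)(r-M)^{1-|S|}\Bigr).
\]
In the exponent, the pairs contribute $\frac\Lambda2\,\omega_x^TK\omega_x+o(1)$ with $x=s/M$. The larger sets contribute $O(M^3/r^2)=o(1)$. This proves the upper bound.

For $s\in\{0,M\}$, all pairs have the same value $w=\omega_x^TK\omega_x+O(\sigma)$. Keep only the partitions that consist of singletons and $m\le\Lambda^2$ pairs. Since $\Lambda^4=o(M)$, there are $(1-o(1))(M^2/2)^m/m!$ of them for each such $m$. Thus
\[
 W(s)\ge(1-o(1))\,p_0\sum_{m\le\Lambda^2}\frac{(w\Lambda/2)^m}{m!}=(1-o(1))\,p_0\,e^{w\Lambda/2},
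\]
which matches the upper bound.

\medskip\noindent
\emph{Setting (B).} Let $\omega_+$ be uniform on $\{-\frac12,\frac12\}$, and let $\omega_-$ be concentrated at $0$. Put $\lambda=\beta/2=r/M$, so that $q_\sigma(y,y')=4\lambda yy'$. The exponent in the definition of $W(s)$ is $-\frac\lambda2(\|R\|_2^2-s)$, where $R$ is the endpoint of a simple random walk with $s$ steps in $\mathbb Z^r$. For a standard Gaussian vector $g\in\R^r$, the Fourier transform gives
\[
 W(s)=e^{\lambda s/2}\;\E_g\Bigl(\frac1r\sum_{i=1}^r\cos(\sqrt\lambda\,g_i)\Bigr)^s .
\]
Let $x=s/M$. If $\|g\|_2\le r$, then by Taylor expansion the $s$-th power equals $\exp(-x\|g\|_2^2/2+O(\lambda r^4))$, and $\lambda r^4=\Lambda^{5-C}=o(1)$. The event $\|g\|_2>r$ has probability $e^{-\Omega(r^2)}$. This is negligible compared with $\E e^{-x\|g\|_2^2/2}=(1+x)^{-r/2}\ge2^{-r/2}$. Hence $\ln W(s)=\Lambda\Phi(x)+o(1)$ with $\Phi(x)=\frac12(x-\ln(1+x))$, and we may take $c=1/8$.
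\end{proof}

We finish with a lower bound that needs no weights. Take a $D$-regular graph with adjacency matrix $A$, and unit vectors $g_v$ with Gram matrix $I+A/D$. Consider the partition matroid that chooses one of $g_v$ and $-g_v$ for each vertex, and describe a basis by signs $\epsilon_v$. For the Euclidean distance,
\[
 \beta f=\mathrm{const}-J\sum_{uv\in E}\epsilon_u\epsilon_v,\qquad J=\frac\beta{\sqrt2}\Bigl(\sqrt{1+1/D}-\sqrt{1-1/D}\Bigr)\ge\frac\beta{\sqrt2\,D}.
\]
This is the antiferromagnetic Ising model. Sly and Sun~\cite{SS} showed that for $D\ge3$ and $(D-1)\tanh J>1$ it has no FPRAS on $D$-regular graphs, unless $\NP=\RP$. If $\beta>\sqrt2$, this condition holds for a large enough constant $D$. So Theorem~\ref{thm:main}(i) is within a factor two of optimal for the Euclidean distance on plain matroids as well.

\begin{theorem}\label{thm:plain}
Fix $\beta>\sqrt2$. Unless $\NP=\RP$, there is no polynomial-time sampler and no FPRAS for Euclidean distances between unit vectors, even if $\mu$ is uniform on the bases of a partition matroid.
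\end{theorem}

\begin{thebibliography}{99}\small

\bibitem{AMT} Z.~Abbassi, V.~Mirrokni and M.~Thakur. Diversity maximization under matroid constraints. KDD 2013.

\bibitem{ALOV} N.~Anari, K.~Liu, S.~Oveis Gharan and C.~Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. STOC 2019.

\bibitem{BLY} A.~Borodin, H.~C.~Lee and Y.~Ye. Max-sum diversification, monotone submodular functions and dynamic updates. PODS 2012.

\bibitem{BCDP} A.-S.~Boudou, P.~Caputo, P.~Dai Pra and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232, 2006.

\bibitem{BH} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Ann. of Math.} 192, 2020.

\bibitem{CEZ} A.~Cevallos, F.~Eisenbrand and R.~Zenklusen. Max-sum diversity via convex programming. SoCG 2016. arXiv:1511.07077.

\bibitem{CEZ2} A.~Cevallos, F.~Eisenbrand and R.~Zenklusen. Local search for max-sum diversification. SODA 2017. arXiv:1607.04557.

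\bibitem{CCCYZ} X.~Chen, Z.~Chen, Z.~Chen, Y.~Yin and X.~Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406, 2025.

\bibitem{DL} M.~Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.

\bibitem{EKZ} R.~Eldan, F.~Koehler and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182, 2022.

\bibitem{GSZ} H.~Guo, D.~A.~Spielman and X.~Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

\bibitem{JVV} M.~Jerrum, L.~Valiant and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.} 43, 1986.

\bibitem{KLR} F.~Koehler, H.~Lee and A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907, 2022.

\bibitem{KKO} Y.~Kondratiev, T.~Kuna and N.~Ohlerich. Spectral gap for Glauber type dynamics for a special class of potentials. \emph{Electron. J. Probab.} 18, 2013.

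\bibitem{LOS} J.~Lee, J.~Oh and J.~Seo. Counting homomorphisms in antiferromagnetic graphs via Lorentzian polynomials. Preprint, 2025.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS 2007.

\bibitem{MS} D.~Mikulincer and Y.~Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803, 2025.

\bibitem{SSV} R.~Schilling, R.~Song and Z.~Vondra\v cek. \emph{Bernstein Functions}. Second edition, De Gruyter, 2012.

\bibitem{Sch} I.~J.~Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.} 9, 1942.

\bibitem{SS} A.~Sly and N.~Sun. Counting in two-spin models on $d$-regular graphs. \emph{Ann. Probab.} 42, 2014.

\end{thebibliography}

\end{document}
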